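# A Universal Measure of Variability for Dynamic Regret Minimization

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider dynamic regret in online convex optimization, where a learner competes with an arbitrary sequence of comparators. Known guarantees charge this sequence through many different measures of variability. We show that, up to a small logarithmic factor, there is no need to choose among them. Call a guarantee *robust* if it grows by at most a constant factor when the comparators are played slightly faster or slower. The usual bounds based on path-length, squared path-length, switches and $p$-variation are robust. We give one algorithm, with $O(d\log T)$ time per round, that matches every achievable robust guarantee, plus the static rate $\sqrt T$, within a factor $O(\min\{\sqrt d\log^{1/4}T,\log^{3/2}T\})$. On every individual sequence, it competes with a learner who is told that sequence in advance and is uncertain only about its speed, by a factor $1\pm\delta$. In every fixed dimension, the optimal ratio against this learner is $\Theta(\delta^{-1/2}\log^{1/4}T)$ for $T^{-1/3}\le\delta\le1/2$. In particular, no algorithm matches all robust guarantees up to a constant. The main step is a lower bound that holds at every comparator sequence.

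## 1 Introduction

In *Online Convex Optimization* (OCO), a learner plays $w_t\in\mathbb R^d$ in rounds $t=1,\dots,T$ and is then shown a convex Lipschitz loss. Linearizing the loss at $w_t$ can only increase the regret. We therefore work in *Online Linear Optimization* (OLO), with losses $\langle g_t,\cdot\rangle$ and $\|g_t\|\le1$. The *dynamic regret* against $u=(u_1,\dots,u_T)$ is
$$R_T(u)=\sum_{t=1}^T\langle g_t,w_t-u_t\rangle .$$

No algorithm does well against all sequences, so a guarantee takes the form $R_T(u)\le B(u)$, where $B$ measures how much $u$ varies. The standard choice on the unit ball is $B(u)=C\sqrt{T(1+P)}$, where $P=\sum_t\|u_{t+1}-u_t\|$ is the path-length [25, 27].

Jacobsen and Orabona [12] showed that there is a whole frontier of choices. Stacking the comparators turns dynamic regret into static regret. Each positive definite $S\in\mathbb R^{T\times T}$ then yields a guarantee of order $\|u\|_{S\otimes\mathbf I_d}\sqrt{\operatorname{Tr}S^{-1}}$, up to logarithms. They used this to rule out a $\sqrt T$ guarantee based on the squared path-length, and proposed a locally averaged replacement. They left open which other measures are worth adapting to, particularly beyond weighted norms.

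Minimax lower bounds cannot settle this question. They say that a guarantee is tight at *some* sequence of each variability level. For the sequence at hand, a different measure could still be far better. Is there a best measure of variability?

**Contributions.** We introduce a benchmark that refers to no measure of variability (Section 2). The value $\mathcal V_\delta(u)$ is the minimax regret of a learner who knows $u$, while the adversary may vary the speed of $u$ between $1-\delta$ and $1+\delta$. Every achievable robust guarantee is at least a constant multiple of $\mathcal V_\delta(u)$.

Our main technical result bounds $\mathcal V_\delta(u)$ from below, for every $u$, in terms of an explicit approximation functional $\Lambda(u)$ (Section 3). We then give an efficient algorithm with regret $O(\Lambda(u)+\sqrt T)$ (Section 4), and prove that the factor lost between these two results is unavoidable (Section 5). For fixed $d$ and $T^{-1/3}\le\delta\le1/2$, this gives
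$$\inf_{\text{algorithms}}\ \sup_g\ \sup_{\max_t\|u_t\|\le1}\ \frac{R_T(u)}{\mathcal V_\delta(u)+\sqrt T}=\Theta\!\left(\frac{\log^{1/4}T}{\sqrt\delta}\right).\tag{1}$$
Thus the robust part of the frontier, including all measures beyond weighted norms, reduces to a single measure at a price of exactly $\log^{1/4}T$.

**Related Work.** The closest works are [12] and the sparse-coding framework of Zhang, Cutkosky and Paschalidis [26]. Both, like the kernel reduction of [13], let the user select a measure and return an algorithm for it. Other work adapts to a prescribed family of measures, such as comparator magnitudes [11] or segmentations [18]. Recent papers obtain path-length bounds from interval or switching regret [22, 23]. To our knowledge, no earlier result compares one algorithm with all robust measures, or gives a lower bound at every sequence.

Cover [4] characterized the achievable bounds for scalar games, and [10] gives general conditions for achievability. These results test one proposed bound at a time. Our benchmark is in the spirit of local minimax analysis in statistics [2].

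Our algorithm combines coin betting [16] with tree weighting [21, 24]. These tools were combined for learning with side information in [19]. The functional $\Lambda$ is related to tree approximation [3, 9], and we use Talagrand's method of chaining with truncated distances [20]. The exponent $1/4$ comes from the $\log^{3/4}$ law of Leighton and Shor [15]. Our random clocks are inspired by the scale-by-scale constructions used for that law and for the random field Ising model [8, 17]. Those constructions concern one homogeneous random field, whereas ours must work for an arbitrary sequence.

**Notations.** Throughout, $T=2^K\ge8$, and $C,c>0$ are universal constants that may change between occurrences. For sequences, $\langle g,u\rangle=\sum_t\langle g_t,u_t\rangle$ and $\|u\|^2=\sum_t\|u_t\|^2$. We write $\mathbb B$ for the sequences with $\max_t\|u_t\|\le1$.

A *dyadic interval* is a set $(j\ell,(j+1)\ell]\subseteq(0,T]$ with $j$ an integer and $\ell\in\{1,2,4,\dots,T\}$. We identify it with the integers it contains. For $k\ge1$, $kI$ is the closed interval with the same center as $I$ and length $k|I|$.

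The variables $\sigma_t$ are independent uniform signs, and $\operatorname{Rad}(U)=\mathbb E\sup_{v\in U}\langle\sigma,v\rangle$ for $U\subset\mathbb R^T$. For a standard Gaussian $z\in\mathbb R^d$, $u^z$ is the scalar sequence $(\langle z,u_t\rangle)_t$. Entropy and mutual information are denoted $\mathsf H$ and $\mathsf I$.

## 2 A benchmark for all robust guarantees

Every sequence $u$ admits an algorithm with zero regret against it, namely playing $u$. A comparison with all guarantees must therefore exclude some. We exclude only those that depend on the exact timing of the comparators.

**Definition 1.** For $0<\delta\le1/2$, a *$\delta$-clock* is a bijection $\psi$ of $[0,T]$ whose difference quotients lie in $[1-\delta,1+\delta]$. The *retimed* sequence is $u^\psi_t=u_{\lceil\psi^{-1}(t)\rceil}$. Let $\mathcal J_\delta(u)$ be the set of all such retimings, and let
$$\mathcal V_\delta(u)=\inf_{\text{algorithms}}\ \sup_g\ \max_{v\in\mathcal J_\delta(u)}R_T(v).$$
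A function $B$ is *$(\delta,\kappa)$-robust* if $B(v)\le\kappa B(u)$ whenever $v\in\mathcal J_\delta(u)$. It is *achievable* if some algorithm guarantees $R_T(u)\le B(u)$ for all $g$ and all $u\in\mathbb B$.

A retiming preserves order, uses each index at most twice, and advances by at most two indices per round. So it does not increase the path-length, the number of switches or the $p$-variation. It at most doubles the squared path-length and every sum $\sum_t\|u_t-x\|^p$. Bounds formed from sums, products and positive powers of these quantities are robust. This includes the coupled bounds $\sqrt{P\sum_t\|u_t-x\|}$ that appear in [11, 26]. Bounds that rely on exact periodicity are not robust.

**Proposition 1.**

1. If $B$ is achievable and $(\delta,\kappa)$-robust, then $\mathcal V_\delta(u)\le\kappa B(u)$ on $\mathbb B$.
2. (Cover [4].) For $d=1$, the minimax regret against a finite set $U$ equals $\operatorname{Rad}(U)$. If $U\subset\mathbb B$, it is attained with $|w_t|\le1$.
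3. The projected value $\overline{\mathcal V}_\delta(u):=\mathbb E_z\mathcal V_\delta(u^z)$ satisfies $\overline{\mathcal V}_\delta(u)\le\sqrt d\,\mathcal V_\delta(u)$.

*Proof.* For the first claim, run the algorithm that achieves $B$.

For the second, the losses $g=-\sigma$ give the lower bound. For the upper bound, let
$$\Phi_t=\mathbb E\max_{v\in U}\Big[-\sum_{s\le t}g_sv_s+\sum_{s>t}\sigma_sv_s\Big],$$
and play $w_t=\frac12(\Phi_t|_{g_t=-1}-\Phi_t|_{g_t=1})$. Convexity in $g_t$ gives $\Phi_t+g_tw_t\le\Phi_{t-1}$, so the regret is at most $\Phi_0$. If $U\subset\mathbb B$, then $\Phi_t$ is $1$-Lipschitz in $g_t$, so $|w_t|\le1$.

For the third, the losses $g_t=-\sigma_tz/\|z\|$ show that $\mathcal V_\delta(u^z)\le\|z\|\,\mathcal V_\delta(u)$. ∎

## 3 Lower bounds for individual comparator sequences

For a nonzero sequence $p$, let $\#p$ be the least size of a partition into dyadic intervals on which $p$ is constant. Set $\#0=0$. For a vector $x$, let $\rho_r(x)=\min\{\|x\|^2/r^2,1\}$. For a sequence, let $\rho_r(u)=\sum_t\rho_r(u_t)$. We repeatedly use
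$$\rho_r(x+y)\le2\rho_r(x)+2\rho_r(y).$$
Our measure of variability is
$$\Lambda(u)=\int_0^\infty A(u,r)\,dr,\qquad A(u,r)=\min_p\big\{\#p+\rho_r(u-p)\big\}.\tag{2}$$
Here $A(u,r)$ is the cost of describing $u$ at resolution $r$ by a step function. It is nonincreasing in $r$ and at most $\min\{T,\|u\|^2/r^2\}$.

**Theorem 1.** For all $d$, all $0<\delta\le1/2$ and all $u\in\mathbb B$,
$$\overline{\mathcal V}_\delta(u)+\sqrt T\ \ge\ c\,\sqrt\delta\,K^{-1/4}\,\Lambda(u).$$

The proof is in Appendix A and has three steps.

1. We build a random clock that shifts each dyadic interval $I$ by about $|I|/n$. Its slope is a martingale across the $K$ scales. Hence $n\approx\sqrt K/\delta$ suffices to keep the slope within $1\pm\delta$ while most intervals remain free to move.
2. By the Bernoulli theorem [1], small regret against all retimings implies that the randomly retimed sequence has short descriptions at every resolution.
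3. Suppose a description carries little information about the clock near an interval. Then it cannot locate the comparators in that interval, so it is accurate there only if they are nearly equal. A description with $m$ bits therefore yields a step function with about $nm$ pieces that approximates $u$.

Rescaling $r$ in (2) turns the factor $n$ into $\sqrt n\approx\delta^{-1/2}K^{1/4}$.

**Remark 1.** The measure $\Lambda$ is controlled by the locally averaged squared path-lengths $\bar P(u,\tau)$ of [12]. Let $E_ju$ average $u$ over the dyadic intervals of length $\tau=T2^{-j}$. Lemma 8 gives $\Lambda(u)\le3\|u\|+2\sum_j2^{j/2}\|u-E_ju\|$. Since $\|E_ju-E_{j-1}u\|^2=\tau\bar P(u,\tau)/2$, we get
$$\Lambda(u)\le C\Big(\|u\|+\sum_{\tau<T}\sqrt{T\bar P(u,\tau)}\Big).$$

## 4 Dynamic regret for unconstrained OLO via partition mixtures

The algorithm places a bettor on each dyadic interval and mixes over all dyadic partitions.

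> **Algorithm 1.** Input: $\epsilon>0$. Initially $W^I=M^I=1$ for every dyadic $I$. In round $t$:
>
> 1. For each $I\ni t$, where $t$ is the $j$-th round of $I$, set $\beta^I=-\frac1{2(|I|+j)}\sum_{s\in I,\,s<t}g_s$.
> 2. Set $b^{\{t\}}=0$. For each longer $I\ni t$, with halves $I'\ni t$ and $I''$, set $b^I=\frac12W^I\beta^I+\frac12M^{I''}b^{I'}$.
> 3. Play $w_t=\epsilon\,b^{(0,T]}$ and observe $g_t$.
> 4. For each $I\ni t$ with $|I|>1$, from short to long, multiply $W^I$ by $1-\langle g_t,\beta^I\rangle$ and set $M^I=\frac12W^I+\frac12M^{I'}M^{I''}$.

Only $K+1$ intervals are updated in a round, so a round takes $O(d\log T)$ time.

**Theorem 2.** For every sequence $u$ in $\mathbb R^d$, Algorithm 1 guarantees
$$R_T(u)\le\epsilon+C\Lambda(u)+C\|u\|\sqrt{\log(e+\|u\|/\epsilon)}.$$

The proof uses two lemmas. Let $M$ be the final value of $M^{(0,T]}$, and let $Z=\sqrt{1+8\log(1+M)}$.

**Lemma 1.** We have $\langle g,w\rangle=\epsilon-\epsilon M$, and every sequence $q$ satisfies
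$$|\langle g,q\rangle|\le\big(4\sqrt{\#q}+Z\big)\|q\|.\tag{3}$$

*Proof.* By induction on $|I|$, round $t\in I$ changes $M^I$ by $-\langle g_t,b^I\rangle$. This proves the identity.

Fix $I$ of length $\ell$. Let $s_j$ be minus the sum of its first $j$ gradients, and let $F_j=\|s_j\|^2/(4(\ell+j))$. In the $j$-th round of $I$ we have $\|\beta^I\|\le1/4$, and expanding the square gives
$$F_j-F_{j-1}\le-\langle g_t,\beta^I\rangle-\|\beta^I\|^2+\tfrac1{4\ell}\le\log\big(1-\langle g_t,\beta^I\rangle\big)+\tfrac1{4\ell}.$$
At the end, therefore, $\log W^I\ge\|\sum_{t\in I}g_t\|^2/(8|I|)-1/4$.

Unrolling the recursion gives $M\ge4^{-|\Pi|}\prod_{I\in\Pi}W^I$ for every dyadic partition $\Pi$. Hence
$$\sum_{I\in\Pi}\frac{\|\sum_{t\in I}g_t\|^2}{|I|}\le16|\Pi|+Z^2 .$$
The left side is the squared norm of the projection of $g$ onto the sequences that are constant on the intervals of $\Pi$. Cauchy–Schwarz gives (3). ∎

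**Lemma 2.** If $\|g_t\|\le1$ for all $t$ and (3) holds for all $q$ with some $Z\ge1$, then $|\langle g,u\rangle|\le C(\Lambda(u)+Z\|u\|)$ for all $u$.

This is a chaining argument, given in Appendix B.1.

*Proof of Theorem 2.* The lemmas give $R_T(u)\le\epsilon+C\Lambda(u)+CZ\|u\|-\epsilon M$. For $a>0$ we have $\log(1+M)\le\log(1+a/\epsilon)+\epsilon M/a$. Together with $C\sqrt{a\epsilon M}-\epsilon M\le C^2a/4$, this gives
$$CZa-\epsilon M\le C'a\sqrt{\log(e+a/\epsilon)}.\tag{4}$$
Take $a=\|u\|$. The case $u=0$ is immediate. ∎

### 4.1 Matching every robust guarantee

**Theorem 3.** With $\epsilon=\sqrt T$, Algorithm 1 guarantees, simultaneously for all $0<\delta\le1/2$ and all $u\in\mathbb B$,
$$R_T(u)\le C\delta^{-1/2}K^{1/4}\big(\overline{\mathcal V}_\delta(u)+\sqrt T\big),\tag{5}$$
$$R_T(u)\le C\delta^{-1/2}\min\big\{\sqrt d\,K^{1/4},\,K^{3/2}\big\}\big(\mathcal V_\delta(u)+\sqrt T\big).\tag{6}$$
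In (6), $\mathcal V_\delta(u)$ may be replaced by $\kappa B(u)$ for any achievable $(\delta,\kappa)$-robust $B$.

*Proof.* Theorems 1 and 2 give (5). Proposition 1 gives the first term of the minimum and the last claim. The term $K^{3/2}$ is proved in Appendix B.2. ∎

For measures that are lifted from one dimension, (5) removes the factor $\sqrt d$. For example, suppose the weighted norm $\|\cdot\|_S$ is $(\delta,\kappa)$-robust on scalar sequences. Proposition 1 gives $\mathcal V_\delta(u^z)\le\kappa\|u^z\|_S\sqrt{\operatorname{Tr}S^{-1}}$. So in every dimension, and for all such $S$ at once,
$$R_T(u)\le C\delta^{-1/2}K^{1/4}\Big(\kappa\|u\|_{S\otimes\mathbf I_d}\sqrt{\operatorname{Tr}S^{-1}}+\sqrt T\Big).$$

**Remark 2.** The constraint reduction of [6] acts round by round. It therefore extends Theorem 3 to plays and comparators in any closed convex subset of the unit ball, at the cost of a constant factor. Also, since $R_T(0)\le\epsilon$, the iterates can be added to those of [12], as in [5]. The sum retains the gradient-adaptive guarantee of [12] up to an additive $\epsilon$.

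## 5 The price of universality

The factor $K^{1/4}$ cannot be removed. Let $\mathcal J_\infty(u)$ consist of all sequences $(u_{i(t)})_t$ with $i(\cdot)$ nondecreasing, and let $\mathcal V_\infty(u)$ be the minimax regret against this set. Here the benchmark learner knows the route of the comparator but nothing about its speed.

**Theorem 4.** For every algorithm, in any dimension, there are losses $g$ and a sequence $u\in\mathbb B$ such that
$$R_T(u)\ge c\,\delta^{-1/2}K^{1/4}\big(\mathcal V_\delta(u)+\sqrt T\big)\qquad\text{for all }T^{-1/3}\le\delta\le1/2,$$
and also $R_T(u)\ge cK^{1/4}\big(\mathcal V_\infty(u)+\sqrt T\big)$.

The proof is in Appendix C. It uses Hölder-$\frac12$ sequences that oscillate at about $K$ scales. When the route is unknown, the comparator gains the same amount at every scale, for a total proportional to $K$. When the route is known, the comparator can gain only by changing its speed. All scales then share one budget, and the total drops to $K^{3/4}$.

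Theorems 3 and 4 prove (1). They also show that no robust guarantee is best up to a constant. Given an algorithm, take $u$ from Theorem 4. Set $B=\mathcal V_\infty(u)$ on $\mathcal J_\infty(u)$ and $B=2T$ elsewhere. This $B$ is $(\delta,1)$-robust for every $\delta$. It is achievable by Proposition 1, since our $u$ lies on a line. The given algorithm exceeds $B(u)+\sqrt T$ by a factor $cK^{1/4}$.

**Remark 3.** The guarantee of any single weighted norm loses a full factor $\log T$. Let $L$ be the upper triangular all-ones matrix, whose columns are step sequences. Its singular values are $1/(2\sin\frac{(2k-1)\pi}{4T+2})$ for $k=1,\dots,T$. Their sum is at least $cT\log T$ and at most $\|S^{-1/2}\|_F\|S^{1/2}L\|_F$. Some column $u$ therefore has $\|u\|_S\sqrt{\operatorname{Tr}S^{-1}}\ge c\sqrt T\log T$. But every retiming of a step sequence is a step sequence, so $\mathcal V_\infty(u)\le2\sqrt T$ by Doob's inequality.

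## 6 Conclusion

We have shown that one measure of variability, attained by one efficient algorithm, nearly dominates every achievable guarantee that is insensitive to small changes of speed. In fixed dimension, the price of this universality is $\Theta(\log^{1/4}T)$.

Two questions remain. We have not determined the optimal dependence on $d$: for constant $\delta$ and large $d$, the price lies between $\log^{1/4}T$ and $\log^{3/2}T$. Our benchmark also uses the worst-case bound $\|g_t\|\le1$. It would be interesting to compete with a learner who also knows the individual gradient norms.

## A Proofs for Section 3 (Lower bounds for individual comparator sequences)

### A.1 A random clock

Let $n$ be the least power of two with $n\ge2^{11}\sqrt K/\delta$. Set $\eta=64/n$, so that $\eta\le\delta/(32\sqrt K)$.

Call a dyadic interval *interior* if it is neither the first nor the last of its length. For each interior $I$, let $\theta_I$ be an independent uniform variable on $[-1,1]$. Let $H_I(x)=(|I|-\operatorname{dist}(x,I))_+$, a trapezoid supported on $3I$. Starting from $\psi_0(x)=x$, define
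$$\psi_k=\psi_{k-1}+\eta\sum_{\substack{I\text{ interior}\\|I|=T2^{-k}}}\theta_I\chi_IH_I,\qquad\chi_I=1-\frac1\delta\operatorname*{ess\,sup}_{3I}|\psi_{k-1}'-1|,$$
and let $\psi=\psi_K$.

**Lemma 3.**

(a) Every $\psi_k$ is a $\delta$-clock.

(b) The factor $\chi_I$ depends only on variables of intervals longer than $I$, and $\mathbb P(\chi_I\ge\frac12)\ge\frac12$.

(c) The value $\psi_k(x)$ depends only on those $\theta_I$ with $|I|\ge T2^{-k}$ and $x\in9I$.

(d) Suppose $\chi_I\ge\frac12$, $x$ lies in the closure of $I$, and $T2^{-k}\le|I|$. With all other variables fixed, the difference quotients of $\theta_I\mapsto\psi_k(x)$ lie in $[27|I|/n,\,70|I|/n]$.

*Proof.* Write $X_k=\psi_k'-1$. At almost every point, at most two trapezoids of a given length have nonzero slope. The trapezoids of length $\ell$ sum to at most $2\ell$.

(a) Inductively, $|X_k|\le|X_{k-1}|+2\eta(1-|X_{k-1}|/\delta)\le\delta$. All trapezoids vanish at $0$ and $T$.

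(b) For non-integer $x$, $X_k(x)$ is a martingale in $k$ with variance at most $2K\eta^2/3$. If $|I|=T2^{-k}$, then $3I$ is covered, up to endpoints, by two dyadic intervals on which $X_{k-1}$ is constant. Chebyshev's inequality gives $\mathbb P(\chi_I<\frac12)\le16K\eta^2/(3\delta^2)<\frac12$.

(c) Dependence on $\theta_I$ requires a chain $I_1,\dots,I_m=I$ of strictly increasing lengths with $x\in3I_1$ and $3I_j\cap3I_{j+1}\ne\emptyset$. Then $\operatorname{dist}(x,3I)\le3\sum_{j<m}|I_j|\le3|I|$.

(d) Put $\gamma=\eta/\delta\le1/32$ and increase $\theta_I$ by $h$. The term of $I$ increases by between $\eta h|I|/2$ and $\eta h|I|$. The slope at that level changes by at most $\eta h$.

If the slope at one level changes by at most $e$, then each coefficient $\eta\theta\chi$ of the next level changes by at most $\gamma e$. The next slope then changes by at most $(1+2\gamma)e$. So the finer levels change $\psi_k(x)$ by at most
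$$\sum_{j\ge1}\gamma\eta h(1+2\gamma)^{j-1}\,2^{1-j}|I|=\frac{2\gamma}{1-2\gamma}\,\eta h|I|\le\frac{\eta h|I|}{15}.$$
Substituting $\eta=64/n$ gives the claim. ∎

### A.2 From descriptions to partitions

Fix a scalar sequence $a$ and a resolution $r$, and write $\rho=\rho_r$. Let $Y\in\mathbb R^T$ be a finitely valued function of $\theta$. Put $i(t)=\lceil\psi^{-1}(t)\rceil$ and
$$L_i=\mathbb E\sum_{t:\,i(t)=i}\rho(a_i-Y_t),\qquad\text{so that}\qquad\sum_iL_i=\mathbb E\rho(a^\psi-Y).$$

List the interior intervals by nonincreasing length. Let $\iota_I$ be the mutual information of $Y$ and $\theta_I$ given all earlier variables. The chain rule [7] gives $\sum_I\iota_I\le\mathsf H(Y)$.

Let $\mathcal Q\ni I$ be a family of interior intervals no longer than $I$. Let $\mathcal G$ collect the variables of $\mathcal Q\setminus\{I\}$ and of all intervals longer than $I$. Then
$$\mathsf I(\theta_I;Y,\mathcal G)=\mathsf I(\theta_I;Y\mid\mathcal G)\le\mathsf I(\theta_{\mathcal Q};Y\mid\text{longer variables})\le\sum_{I'\in\mathcal Q}\iota_{I'}.\tag{7}$$
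For the last step, expand by the chain rule in the listed order. Since the variables are independent, conditioning on all earlier ones can only increase each term.

For a dyadic $J$ with closure $\bar J$, define the *score*
$$\operatorname{sc}(J)=\sum_{I':\,9I'\cap\bar J\ne\emptyset}\iota_{I'}\left(\mathbf 1\Big[\tfrac{|J|}{n^2}\le|I'|\le n|J|\Big]+\frac{22}{n^2}\,\mathbf 1\Big[|I'|<\tfrac{|J|}{n^2}\Big]\right).$$
The set $9I'$ meets at most $11\max\{1,|I'|/\ell\}$ closed dyadic intervals of length $\ell$. So the total weight given to $\iota_{I'}$ over all $J$ is at most $22n+22\log_2n+242K/n^2$. Hence
$$\sum_J\operatorname{sc}(J)\le Cn\,\mathsf H(Y).\tag{8}$$

Call $J$ *central* if it is contained in an interior interval of length $n|J|$. Let $c_0=10^{-13}$.

**Lemma 4.** If $J$ is central and $\operatorname{sc}(J)\le c_0$, then some $m\in\mathbb R$ satisfies
$$\sum_{i\in J}\rho(a_i-m)\le C\sum_{i\in J}L_i .$$

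*Proof.* Let $\ell=|J|$ and $\mu=\ell/n^2$. Let $I\supset J$ be the interior interval of length $n\ell$, and let $G$ be the event $\chi_I\ge\frac12$.

Let $\bar\psi$ be the clock $\psi_k$ that includes exactly the intervals of length at least $\mu$. Then $|\psi-\bar\psi|\le2\eta\mu\le\mu/16$. Define $\mathcal G$ as in (7), taking for $\mathcal Q$ the intervals with $\mu\le|I'|\le n\ell$ and $9I'\cap\bar J\ne\emptyset$. By Lemma 3(c), $\bar\psi$ on $\bar J$ is a function of $(\mathcal G,\theta_I)$. By (7), $\mathsf I(\theta_I;Y,\mathcal G)\le c_0$.

*Quiet indices.* Cut $J$ into $n^2$ half-open cells of length $\mu$. Call a cell *quiet* if $\sum\iota_{I'}\le c_0$, where the sum is over the $I'$ with $|I'|<\mu$ for which $9I'$ meets the closure of the cell. Each such $9I'$ meets at most $11$ closed cells. Since $\operatorname{sc}(J)\le c_0$, at least half of the cells are quiet.

An index of $J$ is *quiet* if it lies in a quiet cell. If $\psi^{-1}(t)$ lies in a quiet cell, then $i(t)$ is quiet. Indeed, for $\mu\ge1$ the cells have integer endpoints, and for $\mu<1$ all cells are quiet. For the same reason, a quiet index exists.

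*A common window.* Let $y_0$ be the value of $\bar\psi$ at the left endpoint of $J$ when $\theta_I$ is set to $0$. Let $\Omega$ be the set of integers within $10\ell$ of $y_0$. It is determined by $\mathcal G$, and $|\Omega|\ge20\ell$.

For $x\in\bar J$ and $\theta_I=0$, both $\psi(x)$ and $\bar\psi(x)$ are within $2\ell$ of $y_0$. On $G$, Lemma 3(d) shows that as $\theta_I$ runs over $[-1,1]$, each of them sweeps $[y_0-25\ell,y_0+25\ell]$ at speed at most $70\ell$. In particular, $\Omega\subset\{1,\dots,T\}$. On $G$, each $t\in\Omega$ has two properties.

- **(W1)** For $i\in J$ and any values of the other variables, a uniform $\theta_I$ gives $\psi(i)\in[t,t+\frac12)$ with probability at least $1/(280\ell)$. In that case $i(t)=i$, because $\psi(i-1)\le\psi(i)-\frac12<t$.
- **(W2)** There is a set of values of $\theta_I$, determined by $\mathcal G$ and of uniform probability at least $1/1120$, on which $i(t)$ is quiet whatever the remaining variables are.

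To prove (W2), let $x$ be the midpoint of a quiet cell. The event $|\bar\psi(x)-t|\le\mu/8$ has probability at least $1/(560n^2)$. It forces $|\psi(x)-t|\le3\mu/16$, and hence $|\psi^{-1}(t)-x|\le3\mu/8$. These events are disjoint for different cells, because $\bar\psi$ separates midpoints by at least $\mu/2$. Summing over the quiet cells gives (W2).

*Step 1: the quiet indices have nearly equal values.* We use a two-point argument in the style of Le Cam [14]. Fix quiet indices $i,j$. Enlarge $\mathcal G$ to $\mathcal G'$ by adding the variables with $|I'|<\mu$ for which $9I'$ contains $i$ or $j$. Then $\psi(i)$ and $\psi(j)$ are functions of $(\mathcal G',\theta_I)$, and (7) gives $\mathsf I(\theta_I;Y,\mathcal G')\le3c_0$.

Let $\mathbb Q$ be the product of the laws of $\theta_I$ and $(Y,\mathcal G')$. By Pinsker's inequality, the true joint law is within $10^{-6}$ of $\mathbb Q$ in total variation.

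Put $b=\rho(a_i-a_j)/4$. For each $t$, at least one of $\rho(a_i-Y_t)$ and $\rho(a_j-Y_t)$ is at least $b$. Let $\mathcal E_i$ be the event that $G$ holds and some $t\in\Omega$ satisfies both $\psi(i)\in[t,t+\frac12)$ and $\rho(a_i-Y_t)\ge b$. Define $\mathcal E_j$ likewise. By (W1) and Lemma 3(b),
$$\mathbb Q(\mathcal E_i)+\mathbb Q(\mathcal E_j)\ge\frac12\cdot\frac{20\ell}{280\ell}=\frac1{28}.$$
Therefore $L_i+L_j\ge b\big(\mathbb P(\mathcal E_i)+\mathbb P(\mathcal E_j)\big)\ge b/30$. Choose the quiet $j$ with the least $L_j$, and set $m=a_j$. Then
$$\rho(a_i-m)\le240L_i\qquad\text{for every quiet }i.\tag{9}$$

*Step 2: $Y$ is close to $m$ on the window.* Let $F$ be the event that $G$ holds and the conditional law of $\theta_I$ given $(Y,\mathcal G)$ is within $1/2240$ of uniform in total variation. The inequalities of Pinsker and Markov give $\mathbb P(G\setminus F)\le1/400$.

On $F$, (W2) shows that for each $t\in\Omega$, the index $i(t)$ is quiet with probability at least $1/2240$ given $(Y,\mathcal G)$. Each index is used by at most two rounds. With (9), this gives
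$$\begin{aligned}\mathbb E\Big[\mathbf 1_F\sum_{t\in\Omega}\rho(Y_t-m)\Big]&\le2240\,\mathbb E\sum_{t:\,i(t)\text{ quiet}}\rho(Y_t-m)\\&\le2240\sum_{i\text{ quiet}}\big(2L_i+4\rho(a_i-m)\big)\le C\sum_{i\in J}L_i.\end{aligned}\tag{10}$$

*Step 3: all indices are close to $m$.* Take any $i\in J$, quiet or not. By (W1), with probability at least $1/28-1/400\ge1/31$, the event $F$ holds and $i=i(t)$ for some $t\in\Omega$. Hence
$$\begin{aligned}\frac1{31}\sum_{i\in J}\rho(a_i-m)&\le\mathbb E\Big[\mathbf 1_F\sum_{t\in\Omega:\,i(t)\in J}\rho(a_{i(t)}-m)\Big]\\&\le2\sum_{i\in J}L_i+2\,\mathbb E\Big[\mathbf 1_F\sum_{t\in\Omega}\rho(Y_t-m)\Big].\end{aligned}$$
Now apply (10). ∎

**Lemma 5.** Let $r\le\sqrt T$, and let $\partial_r$ consist of the first $\lfloor r^2\rfloor$ and the last $\lfloor r^2\rfloor$ indices. Then
$$A(a,r/\sqrt n)\le Cn\Big[\mathsf H(Y)+\mathbb E\rho_r(a^\psi-Y)+\log\frac{eT}{r^2}+\frac1{r^2}\sum_{t\in\partial_r}a_t^2\Big].$$

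*Proof.* Start from $(0,T]$ and halve intervals repeatedly. Stop at $J$, and define $p$ there, in any of the following cases.

- If $|J|=1$, set $p=a$.
- If $J$ is central and $\operatorname{sc}(J)\le c_0$, set $p=m$ from Lemma 4.
- If $J$ is not central and $n|J|\le r^2$, set $p=0$. Such a $J$ lies in $\partial_r$.

By Lemma 4,
$$\rho_r(a-p)\le C\,\mathbb E\rho_r(a^\psi-Y)+r^{-2}\sum_{t\in\partial_r}a_t^2 .$$

We now count the intervals that are split. By (8), at most $Cn\mathsf H(Y)$ of them are central. Fewer than $n$ dyadic intervals have $n|J|>T$. At most $1+\log_2(T/r^2)$ lengths satisfy $r^2<n|J|\le T$, and each has at most $2n$ non-central intervals. Therefore
$$\#p\le Cn\big[\mathsf H(Y)+\log(eT/r^2)\big].$$
The claim follows from $\rho_{r/\sqrt n}\le n\rho_r$. ∎

### A.3 From regret to descriptions

**Lemma 6.** Let $V$ be a random element of a finite set $U\subset\mathbb R^T$. There are functions $Y^r$ of $V$ such that
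$$\int_0^\infty\big[\mathsf H(Y^r)+\mathbb E\rho_r(V-Y^r)\big]\,dr\le C\operatorname{Rad}(U).$$

*Proof.* Apply Theorems 5 and 6(a) of Appendix D, and let $b$ be a sufficiently large constant multiple of $\operatorname{Rad}(U)$. We obtain sets $N_j$ with $|N_0|=1$ and $|N_j|\le2^{2^j}$. Each $v\in U$ can be written as $x+y$ with
$$\|x\|_1\le b,\qquad\sum_j2^{j/2}d_j\le b,\qquad\text{where }d_j=\operatorname{dist}(y,N_j).$$
Let $j(r)$ be the least $j$ with $d_j\le r2^{j/2}$. Let $Y^r$ be a point of $N_{j(r)}$ nearest to $y$. Then
$$\rho_r(v-Y^r)\le2\rho_r(x)+2d_{j(r)}^2/r^2,\qquad\int_0^\infty\rho_r(x)\,dr=2\|x\|_1\le2b.$$

For $r\ge b$ we have $j(r)=0$ for every $v$. So $\mathsf H(Y^r)=0$, and $d_0^2/r^2$ integrates to at most $b$ over this range.

For $r<b$ we have $d_{j(r)}^2/r^2\le2^{j(r)}$. Encoding $j(r)$ in unary, followed by the chosen point of $N_{j(r)}$, gives $\mathsf H(Y^r)\le2\,\mathbb E2^{j(r)}$. Finally, Lemma 8 gives $\int_0^b2^{j(r)}\,dr\le2b$. ∎

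### A.4 Proof of Theorem 1

For each $z$, apply Lemma 6 with $a=u^z$, $U=\mathcal J_\delta(a)$ and $V=a^\psi$. By Proposition 1, $\operatorname{Rad}(U)=\mathcal V_\delta(u^z)$. A change of variables gives
$$\Lambda(a)=n^{-1/2}\int_0^\infty A(a,r/\sqrt n)\,dr.$$
For $r\le\sqrt T$, use Lemma 5 with $Y=Y^r$. For larger $r$, use $A(a,r/\sqrt n)\le n\|a\|^2/r^2$. Since $\mathbb E_za_t^2\le1$ and $\int_0^{\sqrt T}\log(eT/r^2)\,dr=3\sqrt T$, we obtain
$$\mathbb E_z\Lambda(u^z)\le C\sqrt n\,\big(\overline{\mathcal V}_\delta(u)+\sqrt T\big).\tag{11}$$

It remains to pass from the projections back to $u$. Fix $r$, let $p^z$ attain $A(u^z,r)$, and put $e_i=\mathbb E_z\rho_r(u_i^z-p_i^z)$.

Call a dyadic interval *rough* if $p^z$ is nonconstant on it with probability greater than $1/2$. A sequence $p$ is nonconstant on at most $\#p$ dyadic intervals, so at most $2\mathbb E\#p^z$ intervals are rough. Ancestors of rough intervals are rough. The maximal intervals that are not rough therefore form a partition of size at most $1+2\mathbb E\#p^z$.

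Let $i,j$ lie in one interval of this partition. With probability at least $1/4$, both $p_i^z=p_j^z$ and $|u_i^z-u_j^z|\ge\|u_i-u_j\|/4$. Hence $\rho_r(u_i-u_j)\le128(e_i+e_j)$. On each interval, approximate $u$ by the value $u_j$ with the least $e_j$. This gives
$$A(u,r)\le1+256\,\mathbb E_zA(u^z,r).$$
Integrate this over $r\le\|u\|$, and use $A(u,r)\le\|u\|^2/r^2$ for larger $r$. We get
$$\Lambda(u)\le2\|u\|+256\,\mathbb E_z\Lambda(u^z).$$
Together with (11), $\|u\|\le\sqrt T$ and $n\le2^{12}\sqrt K/\delta$, this proves the theorem. ∎

## B Proofs for Section 4 (Dynamic regret for unconstrained OLO via partition mixtures)

### B.1 Proof of Lemma 2

Assume $u\ne0$, and let $r_j=2^{-j}\|u\|/Z$. Let $p_0=0$, and for $j\ge1$ let $p_j$ attain $A(u,r_j)$. Put
$$A_j=\#p_j+\rho_{r_j}(u-p_j),\qquad\Sigma_j=\sum_{i=0}^jA_i.$$
Then $A_0\le Z^2$. Since $A(u,\cdot)$ is nonincreasing,
$$\Gamma:=\sum_{j\ge0}r_jA_j\le Z\|u\|+2\Lambda(u),\qquad\sum_{j\ge0}r_j\Sigma_j=2\Gamma.$$

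For $j\ge1$, set $q_j(t)=p_j(t)-p_{j-1}(t)$ if $\|p_i(t)-p_{i-1}(t)\|\le3r_i$ for all $1\le i\le j$. Otherwise set $q_j(t)=0$.

The common refinement of dyadic partitions consists of intervals taken from those partitions, so $\#q_j\le\Sigma_j$. Also,
$$\|q_j\|^2\le9r_j^2\,\rho_{r_j}(p_j-p_{j-1})\le9r_j^2(2A_j+8A_{j-1})\le72r_j^2\Sigma_j.$$
By (3),
$$\sum_{j\ge1}|\langle g,q_j\rangle|\le C\sum_{j\ge1}r_j(\Sigma_j+Z^2)\le C(\Gamma+Z\|u\|).$$

Now consider the remainder $x=u-\sum_jq_j$. For each $t$, let $k$ be the first $j\ge0$ with $\|u_t-p_j(t)\|>r_j$.

- If there is no such $j$, no increment is removed, and $x_t=0$.
- If $k\ge1$, the increments before $k$ sum to $p_{k-1}(t)$. So $\|x_t\|\le r_{k-1}+\sum_{j\ge k}3r_j=8r_k$. At most $A_k$ rounds have this value of $k$.
- If $k=0$, then $\|x_t\|\le\|u_t\|+3r_0\le4\|u_t\|^2/r_0$.

Thus $|\langle g,x\rangle|\le\sum_t\|x_t\|\le8\Gamma+4Z\|u\|$. ∎

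### B.2 The dimension-free bound in Theorem 3

Fix a power of two $h\le T/2$. Let $\ell$ be the least power of two with $\ell\ge h/\delta$, and put $\Delta_h=\sum_{t>h}\|u_t-u_{t-h}\|$. We claim that
$$\Delta_h\le C\sqrt\ell\,\big(\mathcal V_\delta(u)+\sqrt T\big).\tag{12}$$

If $\ell>T/4$, this follows from $\Delta_h\le2T$. Otherwise, take every third interior interval of length $\ell$. For any $\zeta_I\in\{0,1\}$, the map $x+\frac h\ell\sum_I\zeta_IH_I(x)$ is a $\delta$-clock that preserves each $3I$.

Let $D$ be the change in $u$ when all $\zeta_I=1$. Then $D_t=u_{t-h}-u_t$ for $t\in I+h$. Play $g_t=-\sigma_tD_t/\|D_t\|$, with $g_t=0$ when $D_t=0$. Every algorithm has $\mathbb ER_T(u)=0$. Optimizing each $\zeta_I$ in hindsight, and then using the inequalities of Khintchine and Cauchy–Schwarz, gives
$$\mathcal V_\delta(u)\ge\sum_I\mathbb E\Big(\sum_{t\in3I}\sigma_t\|D_t\|\Big)_+\ge\frac c{\sqrt\ell}\sum_I\sum_{t\in I+h}\|u_t-u_{t-h}\|.$$
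Sum over the three residue classes. The two non-interior intervals add at most $4\ell$ to $\Delta_h$. This proves (12).

Let $N$ be the sum of the norms of the orthonormal Haar coefficients of $u$. The coefficients on intervals of length $2h$ contribute at most $\Delta_h/\sqrt{2h}$. The constant coefficient contributes at most $\sqrt T$. So
$$N\le CK\delta^{-1/2}\big(\mathcal V_\delta(u)+\sqrt T\big),$$
and also $N\le\sqrt T\|u\|\le T$.

Each Haar function has at most $K+1$ dyadic pieces, so (3) gives $|\langle g,u\rangle|\le N(4\sqrt{K+1}+Z)$. Applying (4) with $a=N$ gives $R_T(u)\le\sqrt T+CN\sqrt K$. ∎

## C Proofs for Section 5 (The price of universality)

The next lemma is a form of the Leighton–Shor upper bound [15]. The proof follows the idea of Talagrand's ellipsoid argument [20, Chapter 4].

**Lemma 7.** Let $N=2^m$. Let $\mathcal X$ be a set of sequences $x\in\mathbb R^N$ with $|x_t-x_{t-1}|\le1$, where $x_0=0$. If $F:\mathcal X\to\mathbb R^T$ satisfies $\|F(x)-F(x')\|^2\le\|x-x'\|_1$, then
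$$\operatorname{Rad}(F(\mathcal X))\le CN(m+1)^{3/4}.$$

*Proof.* Split the increment sequence of $x$ into its Haar levels $y_0,\dots,y_m$. Level $i$ has dimension at most $2^i$, and $\alpha_i=\|y_i\|/\sqrt N$ satisfies $\sum_i\alpha_i^2\le1$.

A vector $y$ of level $i\ge1$ sums to zero on each dyadic interval of length $N2^{1-i}$. Its partial sums therefore have $\ell_1$ norm at most $2^{1-i}N^{3/2}\|y\|$. The same bound holds for $i=0$.

For each $j\ge0$, encode $x$ as follows. Discard the levels $i>j$. For each remaining level, round $\alpha_i$ up to $\bar\alpha_i\in\{1,\frac12,\dots,2^{-j}\}$. Replace $y_i$ by its nearest point in a $4^{i-j}\bar\alpha_i\sqrt N$-net of the ball of radius $\bar\alpha_i\sqrt N$ in that level. The logarithm of the number of codes is at most
$$\sum_{i\le j}\big[\log(j+1)+2^i\log(3\cdot4^{j-i})\big]\le C2^j.$$
The $\ell_1$ error in $x$ is at most $CN^22^{-j}b_j$, where $b_j=2^{-j}+\sum_i2^{-|i-j|}\alpha_i$.

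For each decoded sequence, choose a point of $\mathcal X$ that is nearest to it in $\ell_1$, up to an additive $4^{-j}$. Let $N_j$ be the image of these points under $F$. Then
$$\sum_j2^{j/2}\operatorname{dist}(F(x),N_j)\le CN\sum_j\sqrt{b_j}.$$
We have $\sum_jb_j^2\le C$, and $b_j\le C2^{m-j}$ for $j>m$. By Hölder's inequality, $\sum_j\sqrt{b_j}\le C(m+1)^{3/4}$. Since $F(\mathcal X)$ has diameter at most $2N$, Theorem 6(b) completes the proof. ∎

*Proof of Theorem 4.* Place the losses and comparators on one coordinate axis, so that we may take $d=1$. Let $\ell_0=2^{\lceil K/3\rceil}$ and $\ell_1=2^{\lfloor2K/3\rfloor}$. There are at least $K/6$ dyadic lengths in $[\ell_0,\ell_1]$. Put $\Delta=T/\sqrt{\ell_1}$.

Let $\varphi_I$ be the tent function of height one supported on $I$. For signs $\zeta_I$, define
$$f=\sum_{\ell_0\le|I|\le\ell_1}\zeta_I\sqrt{|I|}\,\varphi_I,\qquad u_t=\frac{f(t)}{4\sqrt{\ell_1}}.$$
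The terms of length $\ell$ sum to a function that is bounded by $\sqrt\ell$ and is $2/\sqrt\ell$-Lipschitz. Summing geometric series shows that $u\in\mathbb B$, that $f$ is $7/\sqrt{\ell_0}$-Lipschitz, and that
$$|f(x)-f(y)|^2\le C|x-y|.\tag{13}$$

*The route is unknown.* Play $g=-\sigma$, and let $\zeta_I$ be the sign of $\sum_t\sigma_t\varphi_I(t)$. The algorithm has expected loss zero. By Khintchine's inequality,
$$\mathbb ER_T(u)=\frac1{4\sqrt{\ell_1}}\sum_I\sqrt{|I|}\ \mathbb E\Big|\sum_t\sigma_t\varphi_I(t)\Big|\ge cK\Delta.$$
Fix $g$ and $u$ with $R_T(u)\ge cK\Delta$.

*The route is known, and its speed nearly so.* Replacing $f(\lceil\psi^{-1}(t)\rceil)$ by $f(\psi^{-1}(t))$ changes the sequence by at most $7T/\sqrt{\ell_0}\le7\sqrt\delta\,T$ in $\ell_1$.

The sequence $x_t=(\psi^{-1}(t)-t)/(2\delta)$ has $x_0=0$ and increments bounded by one. By (13), the map $x\mapsto(f(t+2\delta x_t))_t$, divided by $C\sqrt\delta$, satisfies the hypothesis of Lemma 7. Proposition 1 then gives
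$$\mathcal V_\delta(u)\le C\sqrt\delta\,K^{3/4}\Delta.$$
Also $\sqrt T=\Delta\sqrt{\ell_1/T}\le\sqrt\delta\,\Delta$. This proves the first claim.

*Only the route is known.* Encode a nondecreasing map $i(\cdot)$ by $x_k=|\{t:t+i(t)\le k\}|$ for $k\le2T$. Since $t+i(t)$ is strictly increasing, the increments of $x$ lie in $\{0,1\}$. Counting the lattice points between two such staircases gives
$$\|x-x'\|_1=\sum_t|i(t)-i'(t)|.$$
By (13) and Lemma 7 with $N=2T$, we get $\mathcal V_\infty(u)\le CK^{3/4}\Delta$. Since $\sqrt T\le\Delta$, the second claim follows. ∎

## D Supporting Lemmas

Below, $\xi$ is a standard Gaussian vector in $\mathbb R^T$, and distances are Euclidean.

**Theorem 5** (Bednorz and Latała [1, Theorem 1.1]). For every finite $U\subset\mathbb R^T$, there are sets $U_1,U_2$ with $U\subset U_1+U_2$,
$$\sup_{x\in U_1}\|x\|_1\le C\operatorname{Rad}(U),\qquad\mathbb E\sup_{y\in U_2}\langle\xi,y\rangle\le C\operatorname{Rad}(U).$$

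**Theorem 6** (Talagrand [20, Chapter 2]). Let $U\subset\mathbb R^T$ be bounded.

(a) There are sets $N_j$ with $|N_0|=1$ and $|N_j|\le2^{2^j}$ such that
$$\sup_{y\in U}\sum_{j\ge0}2^{j/2}\operatorname{dist}(y,N_j)\le C\,\mathbb E\sup_{y\in U}\langle\xi,y\rangle.$$

(b) For any sets $N_j$ with $\log|N_j|\le C_02^j$,
$$\operatorname{Rad}(U)\le C_1\Big(\operatorname{diam}U+\sup_{y\in U}\sum_{j\ge0}2^{j/2}\operatorname{dist}(y,N_j)\Big),$$
where $C_1$ depends only on $C_0$.

**Lemma 8.** Let $d_j\ge0$ with $\sum_j2^{j/2}d_j<\infty$, and let $j(r)$ be the least $j\ge0$ with $d_j\le r2^{j/2}$. Then for every $b\ge0$,
$$\int_0^b2^{j(r)}\,dr\le b+\sum_j2^{j/2}d_j.$$

*Proof.* We have $2^{j(r)}=1+\sum_{j<j(r)}2^j\le1+\sum_j2^j\,\mathbf 1[r<2^{-j/2}d_j]$. Integrate over $r$. ∎
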